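# Integer Multicommodity Flow in a Tree: A Short Proof of the Factor 4

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unit demands with nonnegative profits in a tree with integer edge capacities. Chekuri, Mydlarz, and Shepherd proved that any fractional routing can be rounded, in polynomial time, to an integral one with at least a quarter of its profit. Their proof, like the recent proofs of better constants by Harb, contracts the tree inductively while repacking the demands into bins.

We give a short, self-contained proof of the factor 4 that needs no bins and no induction on the tree. The ends of the demands are inserted into a list kept in depth-first order, and each tree edge corresponds to a segment of this list. Demands whose ends are far apart in the list are therefore routable. A single greedy colouring then gives the integrality gap and the underlying decomposition theorem, and a standard local ratio argument gives the polynomial time algorithm.

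**Keywords:** integer multicommodity flow, tree, integrality gap, path colouring, local ratio.

## 1 Introduction

Let $T=(V,E,u)$ be a tree with a nonnegative integer capacity $u_e$ on each edge, and let $F$ be a collection of unit *demands*. A demand $f$ has two distinct ends in $V$, joined in $T$ by the path $\mathrm{Path}(f)$, and a nonnegative rational *profit* $w_f$. Different demands may have the same ends. A set $S\subseteq F$ is *routable* if every edge $e$ lies on at most $u_e$ of its paths. The *integer multicommodity flow problem* asks for a routable set of largest profit $w(S)$. Its natural relaxation, which we call (LP), is

$$
\begin{aligned}
\max\ wx=\sum_{f\in F}w_fx_f\quad &\text{s.t.}\\
\sum_{f:\,e\in \mathrm{Path}(f)}x_f&\le u_e &&\forall e\in E,\\
0\le x_f&\le 1 &&\forall f\in F.
\end{aligned}
$$

We first recall what is known about the integrality gap of (LP), and how it is proved.

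**Special cases:** For unit profits, Garg, Vazirani, and Yannakakis [5] obtained a factor of 2. For arbitrary profits, Cheriyan, Jordán, and Ravi [4] rounded half-integral solutions within a factor of $\frac32$, and conjectured that this factor holds in general.

**The general case:** The first constant bound, a factor of 4, is the main theorem of Chekuri, Mydlarz, and Shepherd [3]. They move all demands to the leaves and prove a strengthened colouring statement, in which the demands at each leaf are divided into *bins*. The induction contracts a star, repacks its bins, colours the smaller tree, and extends the colouring to the star. A second induction, which maintains a convex combination of integral solutions, gives polynomial time.

Könemann, Parekh, and Pritchard [8] showed by iterated relaxation that no profit need be lost if each capacity may be exceeded by 2. Harb [6] recently combined their theorem with the bin-and-contraction induction and a sharper packing lemma to obtain a factor of $\frac{11}{4}$. Using also a theorem on extending edge colourings, he reached $\frac52$.

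**Contribution of this paper:** We give a simpler proof of the main theorem of [3], including its algorithmic claim. We do not improve the constant.

**Theorem 1.1** *Let $x$ be a feasible solution to (LP). Then there is a routable set $S$ with $w(S)\ge wx/4$. Given a rational $x$, such a set can be computed in polynomial time.*

We also recover the stronger colouring result of [3]: a multiset of paths that uses each edge $e$ at most $ku_e$ times splits into $4k$ routable sets. The colouring rule is the following. Take the paths from the root downwards, and insert the two ends of each into a list kept in depth-first order. Give the new path a colour that does not appear within $k-1$ places of either end. At most $4(k-1)$ colours are forbidden, and one short lemma shows that every colour class is routable. This rule replaces the bins, their repacking, and the contraction of the tree. No outside result on rounding or colouring is used.

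Several ingredients are old. Ordering demands by the depth of their least common ancestors appears in [5] and in [3, Section 2.1], and colouring copies of the demands is the approach of [3, 4]. Writing a laminar family as intervals of a linear order is standard; Jaillet, Soto, and Zenklusen [7] use it to select well separated elements that are independent in a laminar matroid. Our algorithm is the local ratio method of Bar-Noy et al. [1], in the fractional form of Bar-Yehuda et al. [2]. What is new, to our knowledge, is the enforcement of the capacities by spacing in a growing list (Lemma 2.2).

## 2 Integer Multicommodity Flow on a Tree

We begin with the decomposition theorem of [3], from which the existence claim in Theorem 1.1 follows by averaging. It is stated there with $4k$ terms, although the proof there also has three colours to spare.

**Theorem 2.1** *Let $x$ be feasible for (LP), and let $k$ be a positive integer with $kx$ integral. Then $kx=z^1+\dots+z^{4k-3}$, where each $z^i$ is the incidence vector of a routable set.*

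The statement about multisets of paths is the special case in which each path is a separate demand and $x\equiv 1/k$.

**Lists and Spread Sets:** Discard the demands with $x_f=0$ and root $T$ at any node. The *top* of a demand is the node of its path nearest the root. Number the demands $1,\dots,m$ in non-decreasing order of the depth of their tops. Fix also a depth-first preorder of $V$. In this order the nodes of each subtree $T_v$, consisting of $v$ and its descendants, are consecutive.

Represent demand $j$ by a *block* $B_j$, a sequence of $kx_j\le k$ distinct *copies* of $j$. For $0\le j\le m$, form a list $L_j$ as follows. Go through the nodes in preorder, and at each node write down the blocks $B_i$ of the demands $i\le j$ that have an end there, in increasing order of $i$. Thus $L_j$ arises from $L_{j-1}$ by inserting $B_j$ in two places.

For a copy $c\in B_j$, let $N(c)$ be the set of copies that occur in $L_j$ at most $k-1$ places from one of the two occurrences of $c$. Besides $c$ itself there are at most $4(k-1)$ of them, and they include the rest of $B_j$. Hence

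$$
|N(c)|\le 4k-3\qquad\text{and}\qquad B_j\subseteq N(c)\subseteq B_1\cup\dots\cup B_j. \tag{1}
$$

Call a set $S$ of copies *spread* if $S\cap N(c)=\{c\}$ for every $c\in S$. By (1), a spread set has at most one copy of each demand, so we may regard it as a set of demands.

**Lemma 2.2** *Every spread set $S$ is routable.*

**Proof:** Let $e$ join a node $v$ to its parent, and let $1,\dots,j$ be the demands whose tops have smaller depth than $v$. These include every demand that uses $e$. None of them has both ends in $T_v$, so each of them uses $e$ if and only if it has an end in $T_v$. Therefore the segment $I$ of $L_j$ written at the nodes of $T_v$ consists precisely of the copies of the demands that use $e$, each occurring once. Since $x$ is feasible, $|I|\le ku_e$.

Take two members of $S$ in $I$, say $c'\in B_h$ and $c\in B_i$ with $h<i\le j$. Since $c'\notin N(c)$, each occurrence of $c'$ in $L_i$ is at least $k$ places from each occurrence of $c$. Insertions never bring two entries closer, so the same holds in $L_j$. Thus any $k$ consecutive entries of $I$ contain at most one member of $S$, and $I$ contains at most $u_e$ of them. ■

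**Proof of Theorem 2.1:** Colour the copies one at a time, first those of $B_1$, then those of $B_2$, and so on. Give each copy $c$ a colour from $\{1,\dots,4k-3\}$ that does not yet appear on $N(c)$; one exists by (1). If $c'\in N(c)$ is coloured after $c$, then by (1) the two lie in the same block, so $c\in N(c')$ and again their colours differ. Hence each colour class is spread, and so routable. Demand $j$ belongs to exactly $kx_j$ of the classes. ■

The classes have total profit $k\,wx$, so one of them has profit at least $wx/4$. This proves the existence claim of Theorem 1.1 for rational $x$. It follows for all $x$, because (LP) has a rational optimal solution.

The same proof gives the directed result of [3]. In a *bidirected tree* each edge is replaced by two opposite arcs, each with its own nonnegative integer capacity. A demand uses the arcs of the directed path from its source to its sink, and (LP) has one capacity constraint for each arc.

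**Theorem 2.3** *Theorem 2.1 also holds for bidirected trees.*

**Proof:** Form $L_j$ by going through the nodes twice, writing the blocks first at their sources and then at their sinks. Again $L_j$ arises from $L_{j-1}$ by two insertions of $B_j$, and (1) holds. With $v$ and $j$ as in Lemma 2.2, the arc from $v$ to its parent is used by exactly those demands $i\le j$ whose source is in $T_v$. The opposite arc is used by exactly those whose sink is in $T_v$. So each arc corresponds to a segment of $L_j$, and the rest of the argument is unchanged. ■

### 2.1 A polynomial time algorithm

It remains to prove the algorithmic claim of Theorem 1.1. Let $k$ be the product of the denominators of $x$. There may be exponentially many copies, so we find one good spread set without colouring them all. We make the two usual passes of the local ratio method.

1. For $j=m,\dots,1$, define the *price* of a copy $c\in B_j$ as $p(c)=\sum_{i>j:\,c\in N(c_i)}\delta_i$. Let $c_j$ be a cheapest copy in $B_j$, and set $\delta_j=\max\{0,\,w_j-p(c_j)\}$.
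2. Start with $S=\emptyset$. For $j=1,\dots,m$, add $c_j$ to $S$ if $\delta_j>0$ and $S\cap N(c_j)=\emptyset$.

**Feasibility and profit:** By (1), no copy added after $c_j$ lies in $N(c_j)$. So $S$ is spread, and hence routable. Also by (1), every $c\in B_j$ satisfies

$$
\sum_{i:\,c\in N(c_i)}\delta_i\;=\;\delta_j+p(c)\;\ge\; w_j, \tag{2}
$$

with equality if $c\in S$. The second pass ensures that $S$ meets $N(c_i)$ whenever $\delta_i>0$. Summing (2) once over $S$ and once over all copies, we get

$$
w(S)=\sum_i\delta_i\,|S\cap N(c_i)|\;\ge\;\sum_i\delta_i\;\ge\;\frac1{4k}\sum_i\delta_i\,|N(c_i)|\;\ge\;\frac1{4k}\sum_j kx_jw_j=\frac{wx}{4}.
$$

**Running time:** Name a copy by its block and its index in that block, and store each list by the starting positions of its at most $2m$ blocks. The set $N(c_i)$ is given by two intervals of positions in $L_i$, and each $B_j$ with $j\le i$ occurs there twice. Hence $N(c_i)\cap B_j$ is a union of at most four intervals of indices, which are read off from the starting positions.

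Along $B_j$, the price can drop only just after the end of one of these intervals. So we find $c_j$ by trying the first index and at most $4m$ others. Positions are integers of value at most $2mk$, and each $\delta_j\in[0,w_j]$ is an integer combination of the profits, so all numbers have polynomial length. Both passes therefore take polynomial time, which completes the proof of Theorem 1.1. ■

## 3 Conclusions

In this proof the factor 4 arises because a path has two ends, and each end has two sides in the list. The colouring rule never consults the capacities, and the colour of a copy depends only on $k$, the rooted tree, and the demands inserted so far.

The greedy count allows the four sides to carry disjoint sets of colours. It would be interesting to know whether a more careful choice can force these sets to overlap. This might lead to an equally short proof of the better factors in [6]. The $\frac32$-conjecture of [4] remains open, as far as we know.
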